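# Depth Collapses in Group Basis Pursuit: Exact Single-Layer Forms of Deep Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness guarantees for deep sparse coding have been sought by rewriting a cascade of pursuit problems as one shallow problem. The rewritings used for this purpose change the function that the cascade computes. We show that an exact rewriting exists. (i) We characterize the maps computed on a compact set by one regular Group Basis Pursuit (GBP) layer with an affine readout: they are precisely the maps built locally from algebraic functions by maxima and affine combinations. Consequently, for all dictionaries and almost all weights, a GBP network of any depth, with pooling and skip connections, equals a single GBP layer. The readout needs only the group norms. (ii) A network with $n$ units and a strict quadratic Lipschitz certificate equals one convex pursuit with $2n$ atoms, plus one per input, and with the same certified constant. For ReLU networks this is ordinary Basis Pursuit. (iii) A parity obstruction shows that the construction in (ii) cannot be carried out with group norms alone.

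## 1 Introduction

Small adversarial perturbations can change the decisions of deep networks. Sparse coding offers a defense that can be analyzed: replacing each thresholding layer by Basis Pursuit (BP) gives Layered Basis Pursuit, which is provably stable near a sparse signal model [Papyan et al., 2017; Romano et al., 2020]. These bounds deteriorate with depth. Cazenavette et al. [2021] therefore summed the objectives of all layers into one problem, called deep pursuit.

Szeghy et al. [2022] extended the stability theorem of BP to weighted group and elastic norms, which lets deep pursuit be treated as a single GBP layer. On this basis they restricted their experiments to one layer. They also classified from the group norms alone, and asked for theory on this pooled classifier. As they note, the joint problem and the cascade have different solutions. This leaves a basic question open: *can one GBP layer really do what a deep network does, and can it inherit the network's robustness guarantee?*

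The difficulty is that the couplings in an energy are symmetric, so each layer pushes back on the one before it. The usual remedy discounts layer $j$ by $\eta^j$ and lets $\eta\to0$ [Xie and Seung, 2003; Høier and Zach, 2020; Scellier and Mishra, 2023]. This is approximate, and the weights span a range exponential in the depth. Fenchel lifted networks reproduce the forward pass but are only blockwise convex [Gu et al., 2020]. Equilibrium networks allow asymmetric couplings through monotone operators [Winston and Kolter, 2020; Revay et al., 2020]. The latter work also relates them to convex programs, but a quadratic energy in the original units sees only the symmetric part of the coupling.

Exact representations are known for piecewise affine maps, by general parametric linear and quadratic programs [Hempel et al., 2015; Amos and Kolter, 2017]. They do not cover group shrinkage, which is curved. Recent universality theorems for Lipschitz networks use proximal maps and concern approximation [Goujon, 2026; Murari et al., 2026]. The group lasso of Pilanci and Ergen [2020] describes the training of a network, whereas our subject is its input–output map.

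We obtain the following results:

- an exact characterization of what one regular GBP layer computes, which shows that depth adds no functions and that pooling loses none;
- an explicit collapse of linear size that preserves the Lipschitz certificate, with a condition number linear in the depth for thresholding networks;
- an obstruction that separates group norms from the $\ell_1$ norm; and
- a proof that every ReLU classifier, with all its adversarial examples, is a BP classifier with arbitrarily small mutual coherence.

The first is the main result. It is close in spirit to the universality theorems for linkages [Kapovich and Millson, 2002], but here the mechanism must be a convex program of one prescribed form.

Section 2 states the theorems and Section 3 illustrates the constructions. Sections 4 and 5 discuss their scope. All proofs are in Appendix A.

## 2 Theory

### 2.1 Background and Notation

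Unmarked norms are Euclidean or spectral, and $\Omega\subset\mathbb R^p$ is a compact set of inputs.

**Layers.** A *layer* forms a signal $X(y)=Ay+b$ from its input $y$ and computes a *code*

$$
\Gamma(y)\in\operatorname*{argmin}_{\Gamma}\ \tfrac12\|X(y)-D\Gamma\|^2+R(\Gamma),\qquad
R(\Gamma)=\sum_g\big(\beta_g\|\Gamma_g\|_1+\gamma_g\|\Gamma_g\|\big).\tag{GBP}
$$

The groups $g$ partition the atoms, $\beta_g\ge0$ and $\gamma_g>0$. Any group may also be constrained to be nonnegative. This covers the norms and the positive coding of Szeghy et al., with BP as the case of singleton groups. The *pooled code* is $(\|\Gamma_g\|)_g$. The *residual* $r=X-D\Gamma$ is the same for all minimizers.

A layer is *pure* if all $\beta_g=0$ and there are no sign constraints. It is *padded* if $X(y)=(y,0)+b$, so that the input enters without preprocessing. The constant $b$ is needed, since a pure layer without it computes only odd codes.

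**Regularity.** Let $\sigma_g$ be coordinatewise soft thresholding at level $\beta_g$. On a nonnegative group, let $\sigma_g(s)=(s-\beta_g)_+$ instead. Group $g$ is *tight* if $\|\sigma_g(D_g^Tr)\|=\gamma_g$. Only tight groups can be active. The layer is *regular at $y$* if the vectors

$$
d_g(r)=D_g\,\sigma_g(D_g^Tr),\qquad g\text{ tight},
$$

are linearly independent. This is a standard nondegeneracy condition (compare Vaiter et al. [2013]), and it makes the code unique. It holds whenever the atoms of the tight groups are independent. We will see that it holds at *all* inputs for every dictionary and almost all weights.

**Networks.** An *equilibrium block* maps $y$ to the solution $x\in\mathbb R^n$ of

$$
s:=By+b_0-Mx\ \in\ \partial R(x),\qquad M+M^T\succ0.\tag{1}
$$

By strong monotonicity, $x$ exists, is unique and is continuous in $y$. The matrix $M$ need not be symmetric, so (1) allows directed feedback.

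A *pursuit network* is a finite sequence of layers and equilibrium blocks. Each receives an affine function of the network input and of all earlier outputs, including pooled codes. The final output is again such an affine function. The network is *regular on $\Omega$* if each layer is regular at every input it receives. ReLU and group thresholding are layers with $D=I$, and deep pursuit is one layer.

**Definition.** A germ of a map at $y_0$ is *algebraic* if its coordinates are among those of a solution $w(y)$ of a square polynomial system $P(y,w)=0$, given by the implicit function theorem at a point where $\partial_wP$ is invertible. A map on $\Omega$ is *piecewise algebraic* if, near each point, each coordinate is obtained from finitely many algebraic germs by affine combinations and maxima.

By the Artin–Mazur theorem, algebraic germs are the Nash germs [Bochnak et al., 1998, Ch. 8]; we do not need this fact. Polynomials, quotients with nonzero denominators and roots of positive quantities are examples.

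**Certificates.** In a padded layer, let $r_{\rm out}$ be a block of residual coordinates disjoint from the input block. We call $2L\,r_{\rm out}+\text{const}$ a *residual readout of gain $L$*. It is $L$-Lipschitz for every dictionary and every convex regularizer. Indeed, for the differences between two inputs, monotonicity of $\partial R$ gives $\langle\Delta r,D\Delta\Gamma\rangle\ge0$. Hence

$$
\|\Delta r\|^2\le\langle\Delta X,\Delta r\rangle,\qquad\text{that is,}\qquad\|2\Delta r-\Delta X\|\le\|\Delta X\|,\tag{2}
$$

and $\Delta X$ vanishes on the output block. Related uses of such reflections appear in Azagra et al. [2021] and Murari et al. [2026]. A classifier with this readout and margin $\mathcal O$ keeps its label under all perturbations of norm less than $\mathcal O/(\sqrt2L)$.

The map $F(y)=Cx+C_0y$ defined by (1) has a *certificate $(L,\kappa)$*, where $L,\kappa>0$, if for all $u$ and $x$

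$$
\mathcal Q(u,x):=\|u\|^2-L^{-2}\|Cx+C_0u\|^2-2\langle x,Bu-Mx\rangle\ \ge\ \kappa\big(\|u\|^2+\|x\|^2\big).\tag{3}
$$

This is the strict form of the semidefinite certificates of Fazlyab et al. [2019] and Revay et al. [2020], with the multipliers absorbed into (1). Applied to differences, it shows that $F$ is $L$-Lipschitz.

### 2.2 Theoretical Results

**Theorem 1.** *For a map $F:\Omega\to\mathbb R^m$, the following are equivalent.*

a) *$F$ is piecewise algebraic.*

b) *$F$ is computed by a pursuit network that is regular on $\Omega$.*

c) *$F$ is an affine function of the code of one pure padded layer that is regular on $\Omega$.*

d) *$F$ is an affine function of the pooled code of one such layer.*

All equalities hold at every point of $\Omega$, with finitely many atoms and finite weights. For example, one group lasso multiplies two bounded numbers exactly. It also reproduces layer normalization, and linear attention with piecewise polynomial features, wherever their denominators are positive.

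**Corollary 2 (Collapse of depth).** *Fix a pursuit network with arbitrary, possibly overcomplete, dictionaries. For Lebesgue-almost every choice of the weights $\gamma_g$, it agrees on each compact set with a single pure GBP layer followed by an affine function of the group norms.*

Theorem 1 does not bound the number of atoms. The next theorem does, and it transfers the certificate. Write $\mathcal B=\partial R(0)$, and let $\iota_{\mathcal B}$ be zero on $\mathcal B$ and $+\infty$ elsewhere. For pure groups, $\mathcal B$ is a product of balls.

**Theorem 3.** *Let $F$ be given by (1), with $n$ units and a certificate $(L,\kappa)$. Put $\Lambda=\max\{1,\|[-B\ \ M]\|\}$. There is an injective dictionary $D$ with $p+2n$ atoms and the following properties.*

1) *A padded layer with dictionary $D$, code $(u,x,s)$ and regularizer $\frac14R(x)+\iota_{\mathcal B}(s)$ computes $F$ on all of $\mathbb R^p$ by a residual readout of gain $L$.*

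2) *The optimal value of this layer is $\frac14\|y\|^2+\mathrm{const}$.*

3) *The condition number of $D$ is at most $8\Lambda^2/\kappa$.*

4) *If all groups are nonnegative singletons, as in ReLU networks and positive BP, then on any compact $\Omega$ the regularizer in 1) can be replaced by $\gamma\|\Gamma\|_1$, with the same dictionary and gain. For signed singletons, such an ordinary BP layer exists with $p+4n$ atoms.*

The dictionary is obtained by one Cholesky factorization.

**Corollary 4.** *Consider a chain of $K$ layers. Each is either a thresholding layer $x_j=\operatorname{prox}_{R_j}(W_jx_{j-1}+b_j)$, with $\ell_j=\|W_j\|>0$, or a GBP layer with signal $x_{j-1}$ and injective dictionary $D_j$, with $\ell_j=1/\sigma_{\min}(D_j)$. Then Theorem 3 applies to $x_0\mapsto x_K$ for every $L>\ell:=\prod_j\ell_j$. If all layers are thresholding layers, the condition number of $D$ is at most*

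$$
\frac{32\,(K+1)}{1-(\ell/L)^2}.
$$

For groups, Theorem 3 uses ball constraints as well as group norms. These cannot be removed while keeping property 2).

**Proposition 5.** *If the optimal value of a pure layer is a polynomial of degree at most two on a segment of inputs, then its residual is piecewise affine on that segment.*

Finally, the exact collapse shows how little incoherence says on its own.

**Corollary 6.** *Let $F$ be a feedforward ReLU network with $n$ neurons, and let $\mu>0$. On $\Omega$, the map $F$ is an affine function of the code of one padded BP layer with $p+2n$ unit-norm atoms and mutual coherence below $\mu$.*

## 3 Illustration of the Constructions

### 3.1 A two-layer cascade

Take two scalar layers of positive BP, with all dictionaries and weights equal to one. The cascade returns $x_1=(y-1)_+$ and $x_2=(y-2)_+$. The discounted joint objective is

$$
\tfrac12(y-x_1)^2+x_1+\eta\big[\tfrac12(x_1-x_2)^2+x_2\big].
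$$

For large $y$ it returns $x_2=y-2-\eta$, so no $\eta>0$ is exact. Now minimize instead, over four nonnegative variables,

$$
\tfrac12(x_1-x_1'-y+1)^2+x_1x_1'+\tfrac12\big[\tfrac12(x_2-x_2'-x_1+1)^2+x_2x_2'\big].
$$

Every term is nonnegative, and all of them vanish exactly at the cascade. The products are not convex, but the total Hessian is positive definite: eliminating $x_2$ and $x_2'$ leaves $\operatorname{diag}(\frac12,1)$. Thus the cascade is one nonnegative least squares problem.

Minimizing a complementarity or Fenchel gap is a classical idea [Brezis and Ekeland, 1976; Friedlander et al., 1995]. Theorem 3 shows that the Lipschitz certificate supplies the convexity needed to turn this gap into a pursuit with the same constant.

### 3.2 Curved maps

We outline the proof of Theorem 1. The residual of a pure layer is a projection onto an intersection of ellipsoidal cylinders. We lift the graph of an algebraic germ onto the surface of one ellipsoid, in such a way that quadratic equations cut it out. Perturbing the ellipsoid by these equations gives convex constraints that meet along the lifted graph.

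A linear term in the objective presses the solution against all these constraints. It also pushes the solution along the graph, away from the point that belongs to the input. We choose the lift so that this unwanted force is itself a linear function of the lifted variables. The objective can then subtract it exactly. The construction of Section 3.1 glues the resulting local layers together.

## 4 Discussion

The results bear on the use of pursuit for robustness as follows.

1. Restricting attention to one GBP layer, as Szeghy et al. do, loses no regular network, provided that extra atoms and constant signal coordinates are allowed. The same holds for their pooled classifier. This does not explain why pooling performed well in training.
2. Under the hypothesis of Theorem 3, the restriction is also cheap, and the certified radius is unchanged. The resulting dictionary can be trained further without constraints, since (2) holds for every dictionary.
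3. For small $\mu$, the layer in Corollary 6 meets the usual coherence condition for every code, yet it has the same adversarial examples in $\Omega$ as the given network. The protection offered by the stability theorems therefore depends on their signal model and margin assumptions.

There are three limitations. The layers built for Theorem 1 can be very large, and we do not control the gain of their readout. Theorem 3 needs a strict certificate, which excludes overcomplete layers; these are covered by Theorem 1 only. Lastly, we make no claim about inputs at which a layer is not regular.

## 5 Conclusions

We identified the maps that one regular GBP layer computes and showed that deeper networks compute no others. For certified networks we gave a collapse of linear size with the same robustness constant. The main remaining question is whether a cascade of group layers has an exact single-layer form of polynomial size that uses group norms only. By Proposition 5, such a form would need a non-quadratic optimal value.

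## Appendix A. Proofs

Section A.2 shows that regular networks are piecewise algebraic. Sections A.3–A.5 prove the converse, with Lemma 11 as the central step. Section A.6 treats the collapse of linear size, and Section A.7 the obstruction.

### A.1 Notations and optimality conditions

The regularizer of group $g$ is the support function of $\{s:\|\sigma_g(s)\|\le\gamma_g\}$. This set is the $\gamma_g$-neighborhood of a box, which is unbounded below for a nonnegative group. Put

$$
c_g(r)=\tfrac12\big(\|\sigma_g(D_g^Tr)\|^2-\gamma_g^2\big).
$$

This function is convex, with Lipschitz gradient $d_g(r)$. The optimality condition $D^Tr\in\partial R(\Gamma)$ reads

$$
\Gamma_g=\lambda_g\sigma_g(D_g^Tr),\qquad\lambda_g\ge0,\quad c_g(r)\le0,\quad\lambda_gc_g(r)=0.\tag{4}
$$

Hence $X-r=\sum_g\lambda_gd_g(r)$ and $\|\Gamma_g\|=\gamma_g\lambda_g$. At a regular input, this determines $\lambda$ and $\Gamma$.

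A *tilted layer* is a pure layer with an additional term $\langle\tau,\Gamma\rangle$ in its objective. Its *score* is $s=D^Tr-\tau$. A code is optimal if and only if $s_g\in\gamma_g\,\partial\|\Gamma_g\|$ for all $g$. The layer is regular if a minimizer exists and the vectors $D_gs_g$ with $\|s_g\|=\gamma_g$ are independent. The minimizer is then unique, as above.

### A.2 Regular networks are piecewise algebraic

Stacking polynomial systems shows that tuples and compositions of algebraic germs are algebraic, since the Jacobians are block triangular. Likewise, if $\Psi(y,w)$ is algebraic and $\partial_w\Psi$ is invertible, then the solution of $\Psi=0$ is algebraic. To see this, append $\Psi=0$ to the system defining $\Psi$ and take a Schur complement.

By fixing which argument wins in each maximum, we see that a piecewise algebraic germ agrees at each nearby point with one of finitely many algebraic germs, its *branches*. We discard branches that have the wrong value at the base point.

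**Lemma 7.**

1) *Compositions of piecewise algebraic germs are piecewise algebraic.*

2) *Let $\Psi:\mathbb R^p\times\mathbb R^k\to\mathbb R^k$ be piecewise algebraic at $(y_0,w_0)$, and suppose that nearby*

$$
\|w-w'\|\le C\|\Psi(y,w)-\Psi(y,w')\|.\tag{5}
$$

*If $w(y)$ is continuous, $w(y_0)=w_0$ and $\Psi(y,w(y))=0$, then $w$ is piecewise algebraic at $y_0$.*

*Proof.* 1) It suffices to treat $\phi\circ F$ with $\phi$ scalar and algebraic. Let $f_\pi$ be the branches of $F$, and let $C$ be a local Lipschitz constant of $\phi$. Then

$$
\phi\circ F=\min_\pi\big(\phi\circ f_\pi+C\|F-f_\pi\|_1\big),
$$

because every term is at least $\phi\circ F$ and one term equals it. The right side is piecewise algebraic.

2) We use essentially active branches [Scholtes, 2012]. The finitely many closed sets $\{\Psi=\Psi_\pi\}$ cover a neighborhood of the base point, so the closures of their interiors also do. Keep those $\pi$ for which this closure contains the base point. They still cover a smaller neighborhood.

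On each interior, (5) bounds the singular values of $\partial_w\Psi_\pi$ below by $1/C$. By continuity the bound holds at the base point. So $\Psi_\pi=0$ has a locally unique solution $w_\pi(y)$, which is algebraic. For each nearby $y$, one of these solutions equals $w(y)$. By (5), coordinatewise,

$$
w(y)=\min_\pi\big(w_\pi(y)+C\|\Psi(y,w_\pi(y))\|_1\big).
$$

Now apply 1). ∎

**Lemma 8.** *The code and the pooled code of a layer are piecewise algebraic at each regular input. The output of an equilibrium block is piecewise algebraic everywhere.*

*Proof.* Let $\mathcal T$ be the set of tight groups at $y_0$. By (2), $r(y)$ is continuous. So near $y_0$ only groups in $\mathcal T$ are tight, their vectors $d_g(r)$ remain independent, and $\lambda(y)\in\mathbb R^{\mathcal T}$ is unique and continuous. The pair $(r,\lambda)$ is a zero of $\Psi=(e,\mu)$, where

$$
e=r+\sum_{g\in\mathcal T}\lambda_gd_g(r)-X(y),\qquad\mu_g=\min\{\lambda_g,-c_g(r)\}.
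$$

This map is piecewise algebraic by Lemma 7. We verify (5), which is a form of strong regularity [Robinson, 1980].

Take two pairs $(r,\lambda)$ near the base point, with the same $y$. Write $\Delta$ for differences and put $\varepsilon=\|\Delta\Psi\|$. Constants $C$ may change from line to line. Independence and Lipschitz continuity of the $d_g$ give

$$
\|\Delta\lambda\|\le C(\|\Delta r\|+\varepsilon).\tag{6}
$$

Set $\tilde\lambda=\lambda-\mu\ge0$ and $\tilde c=c+\mu\le0$. Then $\tilde\lambda_g\tilde c_g=0$, so $\Delta\tilde\lambda_g\,\Delta\tilde c_g\ge0$. Together with convexity of $c_g$, this gives

$$
\langle\Delta(\tilde\lambda_gd_g),\Delta r\rangle\ \ge\ \Delta\tilde\lambda_g\,\Delta c_g\ \ge\ -\Delta\tilde\lambda_g\,\Delta\mu_g.
$$

We have $r+\sum\tilde\lambda_gd_g=X+e-\sum\mu_gd_g$. Since $\mu$ is small near the base point, the right side changes by at most $C\varepsilon+\frac12\|\Delta r\|$ between the two pairs. Taking the inner product with $\Delta r$ yields

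$$
\tfrac12\|\Delta r\|^2\le C\varepsilon\big(\|\Delta r\|+\|\Delta\lambda\|+\varepsilon\big).
$$

With (6), this proves (5). Lemma 7 and (4) give the first claim.

For an equilibrium block put $w=x+s$, so that $x=\operatorname{prox}_R(w)$. The proximal map is a layer with $D=I$, hence piecewise algebraic. Take

$$
\Psi=w+(M-I)\operatorname{prox}_R(w)-By-b_0.
$$

Then $\Delta\Psi=\Delta s+M\Delta x$ and $\langle\Delta x,\Delta s\rangle\ge0$. Since $M+M^T\succ0$, this bounds $\|\Delta x\|$, and then $\|\Delta s\|$, by $C\|\Delta\Psi\|$. Lemma 7 applies again. ∎

### A.3 Normal forms and ReLU networks

**Lemma 9.** *Consider a family of minimizers that is bounded for $y\in\Omega$.*

1) *A scalar constraint $\xi\ge0$ can be replaced by the penalty $T(|\xi|-\xi)$ for all large $T$. The given minimizers remain minimizers.*

2) *A regular tilted layer can be made pure and regular by adding one row and one atom, without changing the old coefficients. If $D$ is injective, changing $b$ suffices.*

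3) *A layer can be made padded without changing its code, its regularity or the angles between its atoms.*

*Proof.* 1) The negative derivative in $\xi$ of the remaining objective is bounded, nonpositive, and zero where $\xi>0$. The penalty has subdifferential $[-2T,0]$ at zero and $\{0\}$ at positive points.

2) Append the row $(-\tau^T,1)$ to the dictionary, with signal entry $T$. The new atom is zero in the old rows and is a singleton of weight one. Give it the coefficient $T-1+\langle\tau,\Gamma\rangle$, which is positive for large $T$. The new residual entry is then $1$, so all old scores are unchanged and the new optimality condition holds. The vectors $(D_gs_g,-\langle\tau_g,s_g\rangle)$ for tight $g$, together with $(0,1)$, are independent. If $D$ is injective, add to $b$ a vector $b'$ with $D^Tb'=-\tau$ instead.

3) Choose $t>0$ with $t\|A\|\le1$. Multiply $X$ and $D$ by $t$, and the regularizer by $t^2$. Append the signal coordinates $(I-t^2A^TA)^{1/2}y$, with zero rows in the dictionary. The linear part of the signal is now an isometry. An orthogonal map of the signal space carries it to $y\mapsto(y,0)$. ∎

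A feedforward ReLU network with input $r$ has the form $x=(Wx+Br+b_0)_+$, with $W$ strictly lower triangular. Define

$$
E(r,x,x')=\tfrac12\|x-x'-Wx-Br-b_0\|^2+\langle x,x'\rangle.\tag{7}
$$

On $x,x'\ge0$ this is nonnegative. It vanishes exactly when $x$ and $x'$ are the positive and negative parts of the preactivations. Scaling neuron $i$ by $\epsilon^i$ makes $W$ and $B$ tend to zero as $\epsilon\to0$. The Hessian of $\frac12\|r\|^2+E$ then tends to the identity.

**Lemma 10.** *Let a tilted layer be regular on $\Omega$, with bounded code and with residual $r(y)$. For any feedforward ReLU network, there is another such layer in which positive multiples of the activations on input $r(y)$ occur as singleton coefficients.*

*Proof.* Write $\xi=(x,x')$, and scale the neurons so that $\frac12\|r\|^2+E$ is strictly convex. Add $E(X(y)-D\Gamma,\xi)$ to the objective, with the constraint $\xi\ge0$. The old code together with the zero of $E$ minimizes both summands. Since $\nabla_rE=0$ there, the old scores are unchanged.

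Write $\frac12\|r\|^2+E=\frac12\|S(r,\xi)-b'\|^2+\text{const}$, with $S$ invertible. The new problem has an affine signal and the dictionary $S(D\oplus-I)$. The vectors of the old tight groups, together with all the new atoms, are therefore independent. Lemma 9, part 1), removes the sign constraints. ∎

### A.4 One layer computes an algebraic germ

**Lemma 11.** *Let $f$ be an algebraic germ at $y_0$. There is a tilted layer, regular on all of $\mathbb R^p$, such that $f(y)$ is an affine function of its residual for $y$ near $y_0$. Its residual and code are bounded on bounded sets.*

*Proof.* Let $w(u)$ solve the system defining $f$. After translations, $y_0=0$ and $w(0)=0$. Identities involving $u$ are meant near zero.

**Step 1: closing the system under differentiation.** Adjoin the unknown $v_*=1-\sqrt{1-\|u\|^2-\|w\|^2}$. The vector $v=(u,w,v_*)$ satisfies

$$
\|v\|^2=2v_*,\tag{8}
$$

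and adding this equation keeps the system nonsingular. Let $J(v)$ be the Jacobian determinant of the enlarged system. Adjoin one more unknown $1/J(v)-1/J(0)$, with its evident polynomial equation. Denote by $a(u)\in\mathbb R^k$ the vector consisting of $v(u)$ and this last unknown.

Then $a(0)=0$, and $a(u)$ satisfies $k-p$ polynomial equations $P_j(a)=0$ with independent differentials at zero. By Cramer's rule, every partial derivative of $v(u)$ is a polynomial in $a(u)$. The same then holds for the derivatives of $1/J$. With $\omega=1+\|a\|^2$, we obtain

$$
\partial_{u_j}\,\omega(a(u))=\pi_j(a(u))
$$

for polynomials $\pi_j$ with $\pi_j(0)=0$.

**Step 2: the lift.** Choose an integer $\nu\ge2$ such that all $P_j$ and $\pi_j$ have degree at most $2\nu$. For multi-indices $\alpha$, define the normalized monomials

$$
z_\alpha=a^\alpha/\omega^\nu,\qquad1\le|\alpha|\le2\nu.
$$

We write $z_i$ for the coordinate of the monomial $a_i$. Let $\zeta(u)=(z(a(u)),v(u))$. Its image $Z$ is a $p$-dimensional manifold through zero, because $u$ consists of coordinates of $v$.

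For a polynomial $\phi(a)$ of degree at most $2\nu$ with $\phi(0)=0$, let $[\phi]$ be the *linear* form obtained by replacing each $a^\alpha$ by $z_\alpha$. On $Z$ it equals $\phi/\omega^\nu$. Define the linear forms

$$
t=[\omega^\nu-1],\qquad h=[\omega^\nu-\omega],\qquad\psi_j=(\nu-1)[\pi_j].
$$

On $Z$ we have $1-t=\omega^{-\nu}$ and $h=1-\omega^{1-\nu}$. Therefore

$$
\nabla_u\,h(\zeta(u))=\psi(\zeta(u)).\tag{9}
$$

The following polynomials of degree at most two vanish on $Z$:

- $(1-t)z_\alpha-z_{\alpha'}z_i$, for each $|\alpha|\ge2$ and one chosen factorization $a^\alpha=a^{\alpha'}a_i$;
- $[P_j]$, for $1\le j\le k-p$;
- $(1-t)v_i-z_i$, for each coordinate of $v$.

Their differentials at zero are independent. The first family gives all $dz_\alpha$ with $|\alpha|\ge2$. Modulo these, the second gives $\sum_i\partial_iP_j(0)\,dz_i$. Each member of the third contains its own $dv_i$. Their total number is $N=\dim\zeta-p$, so their gradients form a basis of the normal space of $Z$ at zero.

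**Step 3: ellipsoids through $Z$.** On $Z$,

$$
h\,\omega^{2\nu}=\omega^{2\nu}-\omega^{\nu+1}
=\sum_{j=1}^{2\nu}\Big[\binom{2\nu}{j}-\binom{\nu+1}{j}\Big]\|a\|^{2j}
=\sum_{1\le|\alpha|\le2\nu}c_\alpha a^{2\alpha}.
$$

Every $c_\alpha$ is positive, since $2\nu>\nu+1$. Thus $h=\sum c_\alpha z_\alpha^2$ on $Z$.

Let $z_v$ collect the $z_i$ belonging to coordinates of $v$. On $Z$ we have $z_v=(1-t)v$, so (8) gives $\|v\|^2=\langle v,z_v\rangle+2tv_*$. Hence the quadratic form

$$
H(\zeta)=\sum_\alpha c_\alpha z_\alpha^2+\eta\big(\|v\|^2-\langle v,z_v\rangle-2tv_*\big)
$$

equals $h$ on $Z$. Its Schur complement in $v$ is $\eta I-O(\eta^2)$. Fix $\eta>0$ so small that $H$ is positive definite.

The strictly convex quadratic $q=H-h$ vanishes on $Z$, and $\nabla q(0)=-\nabla h$ is a nonzero normal vector. From the list in Step 2, choose $e_1,\dots,e_{N-1}$ whose gradients complete it to a basis of the normal space at zero. Put

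$$
e_N=-\sum_{i<N}e_i,\qquad q_i=q+\theta e_i\quad(1\le i\le N).
$$

For small $\theta>0$, each $q_i$ is strictly convex. Each vanishes on $Z$, and their average is $q$. Their gradients form a basis of the normal space at zero, and hence at all nearby points of $Z$.

**Step 4: the objective.** Regard $u$ as a linear function of $\zeta$, and define

$$
Q_y(\zeta)=H(\zeta)+h(\zeta)+\rho\|u-y\|^2-2\langle u-y,\psi(\zeta)\rangle.
$$

Its quadratic part in $\zeta$ is at least $H-\|\psi\|^2/\rho$. Fix $\rho$ so large that this form is positive definite, and that $\varphi(y)=\rho\|y\|^2-2h(\zeta(y))$ has a positive definite Hessian at zero. With the linear map $\Pi\zeta=2\rho u-2\psi(\zeta)$, we have

$$
Q_y(\zeta)=Q_0(\zeta)-\langle y,\Pi\zeta\rangle+\rho\|y\|^2,\qquad\Pi\zeta(y)=\nabla\varphi(y).\tag{10}
$$

By (9), the gradient of $u\mapsto Q_y(\zeta(u))$ at $u=y$ is $2\nabla_uh-2\psi=0$. So $\nabla Q_y(\zeta(y))$ is normal to $Z$, and

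$$
\nabla Q_y(\zeta(y))+\sum_i\lambda_i(y)\nabla q_i(\zeta(y))=0\tag{11}
$$

for unique continuous functions $\lambda_i$. Since $\nabla Q_0(0)=\nabla h=-\nabla q(0)$, we get $\lambda_i(0)=1/N$.

Choose a small ball $U$ about zero on which these statements hold, the $\lambda_i$ are positive and bounded, and $\nabla\varphi$ is a diffeomorphism onto its image.

**Step 5: distant inputs.** Since $\nabla\varphi(0)=0$, the set $\nabla\varphi(U)$ contains a cube $\mathcal K=[-\delta,\delta]^p$. The inverse of $\nabla\varphi$ is the gradient of the local Legendre transform $\varphi^*$. Given any $y\in\mathbb R^p$, maximize $\langle y,\cdot\rangle-\varphi^*$ over $\mathcal K$. This gives $\tilde y\in U$ such that $\Pi\zeta(\tilde y)\in\mathcal K$ and $y-\tilde y$ is in the normal cone of $\mathcal K$ there. Equivalently,

$$
\Pi\zeta(\tilde y)\in\delta\,\partial\|\cdot\|_1(y-\tilde y).\tag{12}
$$

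For $y$ near zero we can take $\tilde y=y$. By (10) and (11), at the point $\zeta(\tilde y)$,

$$
-\nabla Q_y=\sum_i\lambda_i(\tilde y)\nabla q_i+\Pi^T(y-\tilde y).\tag{13}
$$

The $\nabla q_i$ and the rows of $\Pi$ are jointly independent there. Indeed, the former are a basis of the normal space, while (10) shows that $\Pi$ is invertible on the tangent space.

**Step 6: reading off the layer.** Change coordinates linearly from $\zeta$ to $r$ so that

$$
Q_y=\tfrac12\|r-X(y)\|^2+(\text{a function of }y),
$$

with $X$ affine. We keep the names $q_i$ and $\Pi$; then (12) and (13) keep their form. Each $q_i$ is strictly convex and has a zero with nonzero gradient. So

$$
q_i=\tfrac12\big(\|D_i^Tr-\tau_i\|^2-\gamma_i^2\big)
$$

for an invertible $D_i$, a vector $\tau_i$ and some $\gamma_i>0$.

Take the groups $D_i$ with weights $\gamma_i$ and tilts $\tau_i$. Add the columns of $\Pi^T$ as untilted singletons of weight $\delta$. Let $r$ correspond to $\zeta(\tilde y)$, and put $s_i=D_i^Tr-\tau_i$. Then $\|s_i\|=\gamma_i$ and $\nabla q_i=D_is_i$.

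Give group $i$ the coefficients $\lambda_i(\tilde y)s_i$, and give the singletons the coefficients $y-\tilde y$. By (13), this code has residual $r$. Positivity of the $\lambda_i$ and (12) are its optimality conditions. Step 5 gives regularity, and the formulas give the boundedness claims. For $y$ near zero, $w(y)$ is part of $\zeta(y)$, so $f(y)$ is affine in $r$. ∎

### A.5 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Each of c) and d) is a special case of b). Lemmas 7 and 8 show that b) implies a).

Assume a). Near each point of $\Omega$, the map $F$ is a ReLU network applied to a vector of algebraic germs. By Lemma 11 and compactness, there are finitely many points $y_k$, radii $\delta_k$, tilted layers with residuals $r_k$, and ReLU networks $\mathcal N_k$, such that:

- the cubes $\|y-y_k\|_\infty<\delta_k$ cover $\Omega$;
- $F_k(y):=\mathcal N_k(r_k(y))$ equals $F(y)$ when $y\in\Omega$ and $\|y-y_k\|_\infty\le2\delta_k$.

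Choose $T$ larger than all coordinates of $|F|$ and $|F-F_k|$ on $\Omega$. Put $\chi_k(y)=(\|y-y_k\|_\infty/\delta_k-1)_+$. Coordinatewise on $\Omega$,

$$
F=\min_k\,(F_k+T\chi_k).
$$

Indeed, each term is at least $F$, with equality on its smaller cube.

Form the direct sum of these layers. Append the signal coordinates $y$, with zero rows in the dictionary. The result is a regular tilted layer with residual $(y,r_1,r_2,\dots)$. By the displayed formula, the positive numbers $F_i(y)+T$ are activations of a ReLU network applied to this residual.

Apply Lemma 10 and then Lemma 9, parts 2) and 3). We obtain a pure padded layer, regular on $\Omega$, in which a positive multiple of each $F_i+T$ is a singleton coefficient. This coefficient is positive, so it equals its group norm. Both c) and d) follow. ∎

*Proof of Corollary 2.* Fix a layer, a set $\mathcal T$ of its groups, and an affine piece of each coordinate of each $\sigma_g$. With these pieces, $r\mapsto(\|\sigma_g(D_g^Tr)\|^2)_{g\in\mathcal T}$ is a polynomial map. Wherever the pieces apply, its Jacobian has rows $2d_g(r)^T$. By Sard's theorem, $(\gamma_g^2)_{g\in\mathcal T}$ is a regular value for almost all weights. There are finitely many such choices. So for almost all weights every layer is regular at every input, and Theorem 1 applies. ∎

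### A.6 Collapse with a certificate

*Proof of Theorem 3.* For $\Gamma=(u,x,s)$, put $e=s+Mx-Bu$ and $f=Cx+C_0u$. Define

$$
G(\Gamma)=\tfrac12\|u\|^2-\tfrac1{2L^2}\|f\|^2-\langle x,s\rangle+\tfrac2\kappa\|e-b_0\|^2.
$$

By (3) and the inequality $\langle x,e\rangle\le\frac\kappa4\|x\|^2+\frac1\kappa\|e\|^2$, its quadratic part satisfies

$$
\tfrac12\mathcal Q(u,x)-\langle x,e\rangle+\tfrac2\kappa\|e\|^2\ \ge\ \tfrac\kappa4\big(\|u\|^2+\|x\|^2\big)+\tfrac1\kappa\|e\|^2.\tag{14}
$$

Hence $\frac14G=\frac12\|b_3-D_3\Gamma\|^2+\text{const}$, with $D_3$ square and invertible. Set

$$
X(y)=(y,\ 0,\ b_3),\qquad D\Gamma=\big(\tfrac12u,\ -\tfrac1{2L}f,\ D_3\Gamma\big).
$$

We have $\frac12\|2y-u\|^2=\|y\|^2+\|y-u\|^2-\frac12\|u\|^2$. So four times the objective of the layer equals, up to a constant,

$$
\|y\|^2+\|y-u\|^2+\big[R(x)+\iota_{\mathcal B}(s)-\langle x,s\rangle\big]+\tfrac2\kappa\|e-b_0\|^2.
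$$

Since $R$ is the support function of $\mathcal B$, the bracket is nonnegative and vanishes exactly when $s\in\partial R(x)$. The last three terms therefore vanish together exactly when $u=y$ and $(x,s)$ solves (1). At this minimizer, the middle block of the residual is $F(y)/(2L)$. This proves 1) and 2).

For 3), note that (3) forces $\kappa\le1$, and that

$$
2\|D\Gamma\|^2=\|u\|^2-\langle x,s\rangle+\tfrac2\kappa\|e\|^2.
$$

Since $\|e\|^2\le2\Lambda^2\|\Gamma\|^2$, this is at most $5\Lambda^2\|\Gamma\|^2/\kappa$. It is also at least the left side of (14). Since $\|\Gamma\|^2\le3\Lambda^2(\|u\|^2+\|x\|^2+\|e\|^2)$, it is therefore at least $\kappa\|\Gamma\|^2/(12\Lambda^2)$. The condition number is at most $\sqrt{60}\,\Lambda^2/\kappa$.

For 4), on nonnegative singletons $R$ is linear on its domain and $\mathcal B$ is a translate of the nonpositive orthant. Translate $s$ so that its constraint becomes $s\le0$. Translate $u$ so that it is positive at the minimizer for all $y\in\Omega$, and impose $u\ge0$. These translations change only $b$. Lemma 9, part 1), applied to $u$, $x$ and $-s$, replaces the constraints by $\gamma\|\Gamma\|_1$ plus a linear term. As $D$ is injective, all linear terms can be absorbed into $b$. This shifts the residual by a constant.

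Finally, let $R(x)=\sum\gamma_i|x_i|$, and let $\gamma$ now denote the vector of weights. The positive and negative parts $(x^+,x^-)$ of the solution solve a block of the form (1) with sign constraints and

$$
s^\pm=\pm s-\gamma-\tfrac\kappa2x^\mp.
$$

Its certificate form is $\mathcal Q(u,x^+-x^-)+2\kappa\langle x^+,x^-\rangle$, which is at least $\kappa(\|u\|^2+\|x^+\|^2+\|x^-\|^2)$. The previous case applies with $2n$ units. ∎

*Proof of Corollary 4.* By rescaling the $x_j$ and the regularizers, we may assume that all $\ell_j=1$ and $L>1$. Put

$$
\kappa=\frac{1-L^{-2}}{K+1},\qquad t_j=1-j\kappa.
$$

Multiply the optimality condition of layer $j$ by $t_j$, and stack these conditions to obtain (1). With $x_0=u$, layer $j$ contributes to $-2\langle x,Bu-Mx\rangle$ one of

$$
2t_j\big(\|x_j\|^2-\langle x_j,W_jx_{j-1}\rangle\big),\qquad2t_j\big(\|D_jx_j\|^2-\langle D_jx_j,x_{j-1}\rangle\big).
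$$

Either is at least $t_j(\|x_j\|^2-\|x_{j-1}\|^2)$. Summing, and using $t_K=L^{-2}+\kappa$, gives (3). In particular $M+M^T\succ0$. For thresholding layers, $\Lambda\le2$. ∎

*Proof of Corollary 6.* With $E$ from (7), minimize $\frac12\|u-y\|^2+E(u,x,x')$ over free $u$ and $x,x'\ge0$. The minimizer has $u=y$ and contains the scaled activations, so $F$ is affine in it. Up to a function of $y$, this is a least squares objective whose Gram matrix tends to the identity as $\epsilon\to0$.

Fix $\epsilon$ so that the coherence is below $\mu$. Pad the layer by Lemma 9, part 3), and normalize the atoms by rescaling the variables. Then pass to a single $\ell_1$ penalty as in part 4) of Theorem 3. ∎

### A.7 The parity obstruction

*Proof of Proposition 5.* Write the signal along the segment as $X(t)=ta+b$, and let $V(t)$ be the optimal value. The residual is continuous and semialgebraic. So, apart from finitely many points, the segment splits into finitely many intervals on which $r(t)$ is analytic and algebraic and the set of tight groups is constant. Fix one interval and delete the other groups.

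Orthogonally to the span of the remaining atoms, $r$ equals $X$ and contributes a quadratic to $V$. We may therefore assume that these atoms span the signal space. Then

$$
\mathcal C=\{r:\|D_g^Tr\|\le\gamma_g\text{ for all remaining }g\}
$$

is compact. By duality, $r(t)$ is the projection of $X(t)$ onto $\mathcal C$. On the interval we have the polynomial identities

$$
\|D_g^Tr\|^2=\gamma_g^2,\qquad\tfrac12\|X\|^2-\tfrac12\|X-r\|^2=V(t),\qquad\langle a,r\rangle=V'(t).\tag{15}
$$

If $V'$ is constant, then (2) shows that $r$ is constant, and we are done.

Suppose that $V'$ is a nonconstant affine function. Let $\mathcal Z$ be the complex Zariski closure of $\{(t,r(t))\}$. It is an irreducible curve defined over $\mathbb R$, and (15) holds on it. Its real points therefore have $r\in\mathcal C$, and the last identity bounds $t$ on them.

For all but finitely many $t$, the fiber of $\mathcal Z$ over $t$ has the same finite number $d$ of points. Over a real $t$, the non-real points occur in conjugate pairs. Large real $t$ have no real points above them, so $d$ is even.

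Consequently, for all but finitely many $t$ in our interval, the fiber contains a second real point $r'\ne r(t)$. By (15), $r'$ lies in $\mathcal C$ and has the same distance from $X(t)$ as $r(t)$. This contradicts the uniqueness of the projection. ∎
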